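# SIMULTANEOUS INFERENCE OVER ALL KNOT SEQUENCES FOR REGRESSION SPLINES AND THEIR DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local distribution theory of regression splines treats the knots as given, although they are usually chosen from the data. For Gaussian errors and an arbitrary design, we bound the standardized deviation of a least squares spline from its noise-free version, simultaneously over all knot sequences that determine the fit, all points and all derivative orders. The squared critical value is $2\lambda+O\{\sqrt\kappa\log^2(1+\kappa+\lambda)\}$. Here $e^{-\lambda}$ is the error probability times the local fraction of the sample, and $\kappa$ is an observable condition number. For regular designs $\kappa$ is bounded, with no mesh ratio condition, as long as no B-spline support is too short. The factor $2$, the power of $\kappa$ and the squared logarithm are each sharp. For such designs and $k\to\infty$ knots of comparable spacing, protection against every way of placing the knots adds only $o(1)$ to the critical value of a confidence band. At a single point we obtain a law of the iterated logarithm. We extend the bands to heteroscedastic sub-Gaussian errors and, under undersmoothing, to the true derivatives.

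*Key words and phrases:* B-splines, confidence bands, derivative estimators, free knots, heteroscedastic errors, law of the iterated logarithm, metric entropy, post-selection inference.

## 1. Introduction

Derivatives of a regression function are often estimated in order to locate a feature, such as a growth spurt. An analyst who uses regression splines will place knots where the data suggest such a feature, by eye or by an algorithm (Friedman and Silverman (1989), Stone, Hansen, Kooperberg and Truong (1997), Zhou and Shen (2001)). The usual confidence bands make no allowance for this search. We determine how large an allowance is needed when nothing is known about how the knots were chosen.

The observations are

$$y_j=g(x_j)+\epsilon_j,\qquad j=1,\ldots,n, \tag{1}$$

with $0\le x_1\le\cdots\le x_n\le1$. Outside Section 4, the design is fixed and the errors are independent $N(0,\sigma^2)$.

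For given knots with bounded mesh ratio, Zhou, Shen and Wolfe (1998) obtained the local bias, variance and limit distribution of the regression spline. Zhou and Wolfe (2000) did the same for its derivatives. They also indicated that the mesh ratio bound could be relaxed, and left the choice of the number of knots to later work. Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Cattaneo, Farrell and Feng (2020) extended this theory considerably, still for knots that do not depend on the responses. Kang (2021) and Chen, Christensen and Kankanala (2025) allow the data to choose the dimension along one prescribed sequence of spaces, so that fewer than $n$ models compete. For free knot locations there are global risk bounds (Stone and Huang (2002), Shen, Han and Han (2022)) and intervals based on a nonlinear parametric model (Mao and Zhao (2003)).

Protection against arbitrary selection is the aim of Berk, Brown, Buja, Zhang and Zhao (2013). We adopt their formulation, in which the target is the noise-free fit in the selected model; see also Bachoc, Leeb and Pötscher (2019) and Bachoc, Preinerstorfer and Steinberger (2020). When $k$ knots are chosen among $n$ candidates, the general bound on their critical value has order $\sqrt{k\log(n/k)}$. This would widen a band by a power of $n$. The improvement of Bachoc, Blanchard and Neuvial (2018) requires nearly orthogonal regressors, whereas truncated powers with neighboring knots are nearly collinear.

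We show that for splines the price is far smaller. For a regular design, the critical value $\sqrt{2\log n}+o(1)$ is valid at once for all points, all derivatives and all knot sequences whose B-splines are wide enough to be resolved by the design. It decreases to $\sqrt{2\log k}+o(1)$ for sequences of $k\to\infty$ comparably spaced knots, which is the value needed when the knots are fixed in advance. Both facts follow from one finite-sample inequality that holds for every design.

Two earlier ideas are close to ours. Critical values that depend on the local scale go back to Dümbgen and Spokoiny (2001), and for piecewise constant fits our problem reduces to a scan over intervals of their kind. Armstrong and Kolesár (2018) found an iterated logarithm when a kernel bandwidth is searched at one point. In those problems the weights have one or two parameters. For a smooth spline they depend on every knot, and the knots may be spaced on many different scales. The main step here is to show that, once a location and finitely many scales are fixed, the weights have $\delta$-entropy of order only $\log^2(1/\delta)$.

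Section 2 defines the estimators and the quantities that enter the bounds. Section 3 states the inequalities and shows that they are sharp. Section 4 treats random designs, general errors and the bias. The proofs are in Section 5.

## 2. Spline Derivative Estimators with Arbitrary Knots

Fix the order $m\ge1$. A knot sequence $t$ consists of points $0<t_1\le\cdots\le t_k<1$, where $k\ge0$ is arbitrary and no value occurs more than $m$ times. Put $t_r=0$ for $r\le0$ and $t_r=1$ for $r>k$. Let $N_1,\ldots,N_{k+m}$ be the B-splines of order $m$, normalized to sum to one (Schumaker (1981)).

The support of $N_r$ is taken to be $J_r=[t_{r-m},t_r)$, closed on the right if $t_r=1$. Splines and their derivatives are evaluated from the right, except at $1$. Each $x\in[0,1]$ belongs to exactly $m$ of the $J_r$, and we call these indices *active* at $x$.

Call $t$ *admissible* if the matrix $(N_r(x_j))$ has full column rank. Define

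$$n_r=\#\{j:x_j\in J_r\},\qquad B_r=n_r^{-1/2}(N_r(x_1),\ldots,N_r(x_n))',\qquad G=(B_r'B_s).$$

Write $|\cdot|$ for the Euclidean norm of a vector and for the length of an interval. Since $\sum_rN_r=1$, Jensen's inequality gives $|\sum a_rB_r|\le|a|$, so the eigenvalues of $G$ are at most one. Our bounds involve the two quantities

$$\kappa(t)=\frac1{\lambda_{\min}(G)}\ge1,\qquad n_t(x)=\min\{n_r:r\text{ is active at }x\}.$$

Both can be computed from the selected knots and the design.

Let $\hat g_t$ be the least squares spline with knots $t$, and let $g_t$ be the same fit to the values $g(x_j)$. With the dual vectors $B_r^*=\sum_s(G^{-1})_{rs}B_s$ we have, for $0\le i<m$,

$$\hat g_t^{(i)}(x)=v_i'y,\qquad v_i=v_i(t,x)=\sum_{r\ \rm active}n_r^{-1/2}N_r^{(i)}(x)B_r^*. \tag{2}$$

The active B-splines form a basis of the polynomials of degree less than $m$ on the knot interval containing $x$. Hence $v_0,\ldots,v_{m-1}$ span the same space $V(t,x)$ as the active $B_r^*$. Set

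$$Z_i(t,x)=\frac{\hat g_t^{(i)}(x)-g_t^{(i)}(x)}{\sigma|v_i|},\qquad W(t,x)=\sup_{w\in V(t,x),\,|w|=1}\Big(\frac{w'\epsilon}{\sigma}\Big)^2 .$$

Thus $W$ is the Wald statistic for the vector of derivatives of orders $0,\ldots,m-1$ at $x$, and $Z_i^2\le W$. For fixed $t$ and $x$, $Z_i$ is standard normal and $W$ is $\chi^2_m$.

## 3. Simultaneous Local Results

Our main theorem places no condition on the design, the regression function or the mesh.

**Theorem 3.1.** *There is a constant $C$, depending only on $m$, with the following property. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$W(t,x)\le2\lambda+C\sqrt{\kappa(t)}\,\log^2\{1+\kappa(t)+\lambda\} \tag{3}$$

*for all admissible $t$ and all $x\in[0,1]$, where*

$$\lambda=\log\frac{n}{\alpha\,n_t(x)}.$$

Because (3) holds for all $t$ at once, it holds for any data-dependent $\hat t$. The square root of its right side is therefore a valid critical value for joint bands on $g_{\hat t},g_{\hat t}',\ldots,g_{\hat t}^{(m-1)}$. Much less is needed at one point.

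**Theorem 3.2.** *Fix $x\in[0,1]$ and $\alpha\in(0,1)$. Each of the following holds with probability at least $1-\alpha$, with $C$ depending only on $m$.*

(a) *Inequality* (3) *holds for all admissible $t$, with $\lambda=m\log\log\{en/n_t(x)\}+\log(1/\alpha)$.*

(b) *For prescribed $n_0,A\ge1$, inequality* (3) *holds for all admissible $t$ whose active counts $n_r$ lie in $[n_0,An_0]$, with $\lambda=m\log\log(eA)+\log(1/\alpha)$.*

The next condition makes $\kappa(t)$ bounded.

A1 (**Regular Design**)

There are a constant $c_1$ and numbers $\ell=\ell_n\to0$ such that every interval $I\subset[0,1]$ with $|I|\ge\ell$ contains between $n|I|/c_1$ and $c_1n|I|$ design points.

Equally spaced points satisfy (A1) with $\ell$ of order $1/n$. Let

$$\mathcal T_n=\{t:|J_r|\ge4m^3\ell\text{ for all }r\}.$$

This class permits arbitrary mesh ratios and coalescing knots. Under (A1), its members are admissible and $\kappa(t)$ is bounded on it by a constant depending only on $m$ and $c_1$ (Lemma 5.4). Theorem 3.1 then gives the critical value $\sqrt{2\log n}+o(1)$ for all of $\mathcal T_n$.

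We turn to sharpness. Let $\mathcal U_k$ be the set of sequences of $k$ knots with $|t_r-rh|\le h/4$ for $1\le r\le k$, where $h=1/(k+1)$.

**Theorem 3.3.** *Assume* (A1), *$m\ge2$, $0\le i<m$, $k\to\infty$ and $\ell k\log k\le1$. There are constants $c,C>0$ such that, with probability tending to one,*

$$c(\log\log k)^2\le\sup_{t\in\mathcal U_k}\sup_xZ_i(t,x)^2-2\log k\le C(\log\log k)^2 .$$

*For any nonrandom choice of $t\in\mathcal U_k$, on the other hand, $\sup_xZ_i(t,x)^2=2\log k+O_P(\log\log k)$.*

**Theorem 3.4.** *Assume* (A1) *and fix $x\in[0,1)$. Then*

$$\frac{\sup_{t\in\mathcal T_n}W(t,x)}{\log\log(1/\ell)}\xrightarrow{P}2m .$$

*Moreover, $\sup_{t\in\mathcal T_n}Z_i(t,x)^2\ge\{2-o_P(1)\}\log\log(1/\ell)$ for each $i<m$.*

**Theorem 3.5.** *Let $m=2$ and $x_j=(j-1/2)/n$, with $n\equiv2\pmod 3$. There are constants $c,C>0$ such that, with probability tending to one, some admissible $t$ has $\kappa(t)\le Cn^2$ and $Z_0(t,1)^2\ge cn$. Hence no smaller power of $\kappa(t)$ can replace $\sqrt{\kappa(t)}$ in Theorem* 3.1.

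**Remark 1.** By Theorem 3.3, moving each knot by at most a quarter of the spacing can drive the coverage of an exact fixed-knot band to zero. Yet adding $O\{(\log\log k)^2/\sqrt{\log k}\}$ to the critical value restores the coverage for every selection rule, and no smaller order suffices.

**Remark 2.** For a regular design, a prescribed $k$ and sequences in $\mathcal T_n$ of bounded mesh ratio, Theorem 3.2(b) gives a pointwise critical value that depends on neither $n$ nor $k$. Theorem 3.4 shows that this fails once the scales may be searched. The constant $2m$ arises because each of the $m$ active B-splines can be given its own scale. For a single derivative we have shown only that the constant lies between $2$ and $2m$.

**Remark 3.** The coefficient of the truncated power at a simple knot $x$ involves the $m+1$ B-splines whose closed supports contain $x$. The proof of Theorem 3.1 applies with these in place of the active ones. Thus (3) also bounds the squared, centered statistics used for knot deletion, with $n_t(x)$ the smallest of those $m+1$ counts.

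## 4. Extensions

**Random design.** Theorems 3.1 and 3.2 hold conditionally on the design, and hence unconditionally, whenever the errors are conditionally independent $N(0,\sigma^2)$. Suppose that the design is an i.i.d. sample from a density bounded away from zero and infinity on $[0,1]$. Chernoff's bound, applied to the cells of a grid of spacing about $\ell/4$, shows that (A1) holds almost surely for large $n$, with $\ell$ a large multiple of $(\log n)/n$.

**Heteroscedastic errors.** We now drop normality and estimate the variance.

A2 (**Condition on the Errors**)

The $\epsilon_j$ are independent with mean zero. For some constant $c_2$, they satisfy $E\epsilon_j^2\ge1/c_2$ and $E\exp(\epsilon_j^2/c_2)\le2$.

Let $v_{ij}$ be the entries of $v_i(t,x)$. We use the same sandwich standard error as for fixed knots,

$$\hat s_i(t,x)^2=\sum_jv_{ij}^2\{y_j-\hat g_t(x_j)\}^2 .$$

**Theorem 4.1.** *Assume* (A2) *and fix $K\ge1$. There is $C=C(m,K,c_2)$ such that, for every design, every $g$ and $n\ge3$, with probability at least $1-C/\log n$,*

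$$|\hat g_t^{(i)}(x)-g_t^{(i)}(x)|\le\hat s_i(t,x)\Big\{2\log\frac n{n_t(x)}+C(\log\log n)^2\Big\}^{1/2}$$

*for all $x$, all $i<m$, and all admissible $t$ with $\kappa(t)\le K$ and $\min_rn_r\ge\log^4n$.*

**Bands for the true derivatives.** To pass from $g_t$ to $g$, it is enough to limit the largest gap $\bar h(t)=\max_r(t_r-t_{r-1})$. The resulting critical value contains no unspecified constant.

**Theorem 4.2.** *Assume* (A1), (A2) *and $g\in C^\beta[0,1]$ for an integer $1\le\beta\le m$. Let $\hat t$ be any data-dependent knot sequence that, with probability tending to one, belongs to $\mathcal T_n$ and satisfies $\min_rn_r\ge\log^4n$ and $\bar h(\hat t)\le(n\log n)^{-1/(2\beta+1)}$. Then, with probability tending to one,*

$$|\hat g_{\hat t}^{(i)}(x)-g^{(i)}(x)|\le\hat s_i(\hat t,x)\Big\{2\log\frac n{n_{\hat t}(x)}+(\log\log n)^3\Big\}^{1/2}$$

*for all $x\in[0,1]$ and all $i<\beta$.*

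## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. Through the proof of Theorem 3.2 they depend only on $m$. Afterwards they may also depend on the fixed quantities in the statement being proved. For admissible $t$ we identify a spline $f$ with its vector of values at the design points, and then

$$f=\sum_s(B_s'f)B_s^*. \tag{4}$$

Inverses of band matrices decay exponentially in $|r-s|$ (Demko, Moss and Smith (1984)). We also need decay across changes of scale, so we use the distance

$$\rho(r,s)=\rho(s,r)=\sum_{l=r}^{s-1}\Big(1+\Big|\log\frac{n_{l+1}}{n_l}\Big|\Big),\qquad r\le s.$$

For Lebesgue measure, Passenbrunner and Shadrin (2014) have a scale-sensitive estimate of the inverse Gram matrix. The following one holds for every design. Its proof uses the conjugation method of Combes and Thomas (1973).

**Lemma 5.1.** *There is $c_0=c_0(m)\in(0,1)$ such that, if $\kappa(t)\le K$ and $\theta=c_0/\sqrt K$, then for every $r$,*

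$$\sum_se^{2\theta\rho(r,s)}(G^{-1})_{rs}^2\le4K^2 .$$

**Proof of Lemma 5.1.** We have $G_{rs}=0$ for $|r-s|\ge m$. Let $r<s<r+m$, and let $n_-$ and $n_+$ be the smallest and largest of $n_r,\ldots,n_s$. For $r\le l\le s$,

$$J_r\cap J_s\subset J_l\subset J_r\cup J_s.$$

The first inclusion gives $0\le G_{rs}\le n_-/\sqrt{n_rn_s}$, and the second gives $n_rn_s\ge n_-n_+/2$. Since $\rho(r,s)\le m\{1+\log(n_+/n_-)\}$, it follows that

$$G_{rs}\le\sqrt{2n_-/n_+}\le3e^{-\rho(r,s)/(2m)} .$$

Now fix $r$. Let $D$ be diagonal with entries $e^{\theta\rho(r,s)}$, and put $T=DGD^{-1}$. The $(l,s)$ entry of $(T+T')/2-G$ is

$$G_{ls}\big[\cosh\{\theta\rho(r,l)-\theta\rho(r,s)\}-1\big].$$

For $\theta\le1/(4m)$, the triangle inequality bounds this by

$$3e^{-\rho(l,s)/(2m)}[\cosh\{\theta\rho(l,s)\}-1]\le C\theta^2.$$

The matrix is banded, so its norm is at most $C\theta^2\le1/(2K)$ when $c_0$ is small. Therefore $a'Ta\ge|a|^2/(2K)$ for all $a$, and $\|T^{-1}\|\le2K$. The $r$th column of $T^{-1}=DG^{-1}D^{-1}$ has entries $e^{\theta\rho(r,s)}(G^{-1})_{sr}$, which proves the lemma.

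We next record the position and scale of a B-spline coarsely. A *box of level* $\nu\ge0$ is a set of integers $\{q2^\nu,\ldots,(q+1)2^\nu-1\}$ with $q\ge0$. Let $F(x)=\#\{j:x_j<x\}$ and $F_r=F(t_{r-m})$. The *box of $N_r$* is the box of level $\nu_r=\lceil\log_2n_r\rceil$ that contains $F_r$.

The observations in $J_r$ have indices $F_r+1,\ldots,F_r+n_r$. These lie in $U=\{q2^{\nu_r}+1,\ldots,(q+2)2^{\nu_r}\}$, which is determined by the box and has $\#U<4n_r$. Also,

$$F_r\le F(x)\le F_r+2^{\nu_r}\qquad\text{for }t_{r-m}\le x\le t_r. \tag{5}$$

For a list $b$ of at most $m+1$ boxes, let $\mathcal W(b,K)$ be the set of unit vectors that can be written as $\sum_l\gamma_lB_{r_l}^*$. Here $t$ ranges over all sequences with $\kappa(t)\le K$, the $r_l$ are distinct, and $N_{r_l}$ has box $b_l$.

**Lemma 5.2.** *For $K\ge1$ and $0<\delta\le1$, every subset of $\mathcal W(b,K)$ contains a $\delta$-net of itself whose cardinality has logarithm at most $C\sqrt K\log^2(2K/\delta)$.*

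**Proof of Lemma 5.2.** For such a unit vector $w$ we have $|\gamma_l|=|B_{r_l}'w|\le1$. A cover by balls of radius $\delta/2$ yields a $\delta$-net inside any subset. It therefore suffices to approximate, within $\delta_1=\delta/(2m+2)$, all vectors $\gamma B_r^*=\sum_sa_sB_s$ for which $|\gamma|\le1$ and the box of $N_r$ is given. Note that $|a_s|\le K$.

*Truncation.* Put $R=\theta^{-1}\log(4K/\delta_1)$. By Lemma 5.1, deleting the terms with $\rho(r,s)>R$ changes the vector by at most $2Ke^{-\theta R}=\delta_1/2$. At most $2R+1$ consecutive indices remain.

*The boxes of the remaining terms.* Allow five moves from a box: to its left neighbor, its right neighbor, its parent, or either of its children. Apply (5) to $N_s$ with $x=t_{s+1-m}$. It shows that the box of $N_{s+1}$ is reached from that of $N_s$ by at most one horizontal move and $|\nu_{s+1}-\nu_s|$ vertical moves. This is at most $2\rho(s,s+1)$ moves, and all moves are reversible.

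Use a sixth symbol to mark each arrival. The boxes to the right and to the left of $r$ are then described by two words of length at most $3R$. So there are at most $e^{CR}$ possible lists of boxes.

*One term with a given box.* The vector $a_sB_s$ is a sum of at most $m$ pieces. Each piece is a polynomial in $x_j$ of degree less than $m$ on an interval of indices in $U$, and is zero elsewhere. Its entries are bounded by $H=2K(\#U)^{-1/2}$.

Let $0<\eta<1$ and $Q=\lceil\eta^{-2}\rceil$. Cut $U$ into at most $Q$ runs of length at most $\lceil\#U/Q\rceil$, and shrink the interval of the piece to a union of complete runs. This discards at most $2\eta^2\#U$ entries, at a cost of at most $3K\eta$ in norm. There are at most $(Q+1)^2$ possible unions.

On a given union, the piece lies in the maximum-norm ball of radius $H$ of a fixed space of dimension at most $m$. That ball has an $\eta H$-net of at most $(3/\eta)^m$ points, and rounding to the net costs at most $2K\eta$ in Euclidean norm.

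Take $\eta=\delta_1/\{10Km(2R+1)\}$. The total error over all pieces is at most $\delta_1/2$. The logarithm of the number of approximants is at most $CR\log(3/\eta)\le C\sqrt K\log^2(2K/\delta)$.

**Lemma 5.3.** *Let $K\ge1$, $z\ge0$ and $\Lambda=\sqrt K\log^2(1+K+z)$. With probability at least $1-e^{-z}$,*

$$\sup_{w\in\mathcal W(b,K)}(w'\epsilon/\sigma)^2\le2z+C\Lambda .$$

**Proof of Lemma 5.3.** We use chaining, and take $\sigma=1$. For $l\ge0$, Lemma 5.2 supplies a net of radius $\delta_l=2^{-l}/(K+z)$ and log-cardinality at most $C(l+1)^2\Lambda$. Let $w_l$ be a point of this net nearest to $w$, so that $|w_l-w_{l-1}|\le3\delta_l$.

Apply the bound $P(|v'\epsilon|>|v|\sqrt{2u})\le2e^{-u}$ to all possible differences $w_l-w_{l-1}$. With probability at least $1-e^{-z}/2$, for all $w$,

$$|(w-w_0)'\epsilon|\le C\sum_{l\ge1}\delta_l(l+1)\sqrt{z+\Lambda}\le C\delta_0\sqrt{z+\Lambda}. \tag{6}$$

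With the same probability, $|w_0'\epsilon|\le\sqrt{2z+C\Lambda}$ on the whole coarsest net. Add the two bounds, square, and use $\delta_0(z+\Lambda)\le1+\Lambda\le C\Lambda$.

**Proof of Theorem 3.1.** Put $\nu^*=\lceil\log_2n\rceil$. Classify the pairs $(t,x)$ by the nonnegative integers

$$a=\lceil\log_2\kappa(t)\rceil,\qquad d=\nu^*-\lceil\log_2n_t(x)\rceil .$$

The boxes of the active B-splines have levels between $\nu^*-d$ and $\nu^*$. By (5), each either contains $F(x)$ or is the left neighbor of a box that does. There are at most $2^d+1$ possibilities for the box of level $\nu^*-d$ containing $F(x)$, and this box determines those containing $F(x)$ at higher levels. Hence at most $2^{d+1}(2d+2)^m$ lists of active boxes occur in the class $(a,d)$.

Apply Lemma 5.3 to each list, with $K=2^a$ and

$$e^{z}=\alpha^{-1}\cdot2^{d+1}(2d+2)^m\cdot2^{a+2}(d+1)^2 .$$

The failure probabilities, summed over lists and classes, total less than $\alpha$. For a pair in the class $(a,d)$ we have $2^d<2n/n_t(x)$ and $K<2\kappa(t)$. Therefore

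$$z\le\lambda+C\log\{1+\kappa(t)+\lambda\}. \tag{7}$$

Substituting (7) in Lemma 5.3 gives (3).

**Proof of Theorem 3.2.** Now $F(x)$ is known. In the class $(a,d)$ one active level equals $\nu^*-d$, so at most $m2^m(d+1)^{m-1}$ lists occur. Take

$$e^z=C\alpha^{-1}2^a(d+1)^m\log^2(d+2).$$

Since $\sum_d\{(d+1)\log^2(d+2)\}^{-1}<\infty$, the total failure probability is at most $\alpha$ for large $C$. Since $d+1\le C\log\{en/n_t(x)\}$, inequality (7) holds with the $\lambda$ of part (a).

In part (b) there are at most $(2\log_2A+4)^m$ lists. Classify by $a$ alone, and take $e^z=\alpha^{-1}2^{a+1}(2\log_2A+4)^m$. Again (7) holds.

The remaining proofs use the following facts about regular designs.

**Lemma 5.4.** *Assume* (A1). *If $p$ is a polynomial of degree less than $m$ and $I\subset[0,1]$ is an interval with $|I|\ge4m^2\ell$, then*

$$\sum_{x_j\in I}|p(x_j)|^q\ge c\,n|I|\sup_I|p|^q,\qquad q=1,2. \tag{8}$$

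*If $t\in\mathcal T_n$ and $f=\sum_sa_sn_s^{-1/2}N_s$, then*

$$a_r^2\le C\sum_{x_j\in J_r}f(x_j)^2\qquad\text{for all }r. \tag{9}$$

*Consequently $t$ is admissible and $\kappa(t)\le C$.*

**Proof of Lemma 5.4.** Markov's inequality for polynomials states that $\sup_I|p'|\le2m^2\sup_I|p|/|I|$. So $|p|$ is at least half its supremum on a subinterval of length $|I|/(4m^2)\ge\ell$, which gives (8).

Let $I$ be a longest knot interval in $J_r$, so that $|I|\ge|J_r|/m\ge4m^2\ell$. The coefficient of $N_r$ in any spline $f$ is at most $C\sup_I|f|$ in absolute value, with $C$ depending only on $m$ (DeVore and Lorentz (1993), Chapter 5, Section 4). Since $n_r\le c_1mn|I|$, (8) implies (9). Summing (9) over $r$ bounds $\kappa(t)$.

Let $w=\sum_sa_sB_s$ be a unit vector in $V(t,x)$, and let $r$ be active at $x$. When $\kappa(t)$ is bounded, (4) and Lemma 5.1 give

$$|a_s|\le Ce^{-c|s-r|}. \tag{10}$$

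The next lemma shows that the squared logarithm in Lemma 5.2 is attained.

**Lemma 5.5.** *Under the assumptions of Theorem* 3.3, *put $\delta=(\log k)^{-1/4}$. Let $x=(r-1/2)h$, for an integer $r$, be at least $h\log^2k$ from both endpoints. For large $k$, the vectors $w_t=v_i(t,x)/|v_i(t,x)|$, $t\in\mathcal U_k$, include at least $\exp\{c(\log\log k)^2\}$ with mutual distances at least $\delta$.*

**Proof of Lemma 5.5.** For large $k$ we have $\mathcal U_k\subset\mathcal T_n$. The active indices at $x$ are $r,\ldots,r+m-1$. Put $\eta=\delta^{1/(2m)}$ and $Q=\lfloor c_3\log(1/\delta)\rfloor$, where $c_3$ is small.

Form $Q$ consecutive blocks of $2m^2$ knot intervals to the right of $t_r$, and $Q$ such blocks to the left of $t_{r-1}$. Each block contains the supports of at least $2m-2$ consecutive B-splines, and of $m$ B-splines with disjoint supports. All of these are inactive. By scaling and compactness, each B-spline in this region is at least $c$ on the middle third of every knot interval in its support.

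*The weights cannot decay too fast on both sides.* Write $w_t=\sum a_sB_s$. Then $(Ga)_s=0$ for inactive $s$, $a'Ga=1$ and $|Ga|\le1$. So some active $s$ has $|a_s|\ge m^{-1/2}$. Since $m\ge2$, either $s\ge r+1$ or $s\le r+m-2$.

Suppose that $s\ge r+1$. For $l\ge r+1$ in the region considered, the index $l+m-1$ is inactive and $G_{l+m-1,l}\ge c$. The equation $(Ga)_{l+m-1}=0$ thus gives

$$|a_l|\le C\max_{1\le q\le2m-2}|a_{l+q}| .$$

Iterating from $l=s$, we find in every right block a B-spline whose coefficient is at least $C^{-Q}$ in absolute value. By (9), for small $c_3$ and large $k$,

$$\Big\{\sum_{x_j\in D}w_t(x_j)^2\Big\}^{1/2}\ge\delta^{1/4} \tag{11}$$

for every right block $D$. If $s\le r+m-2$, the same argument gives (11) for every left block. Call a side on which (11) holds *good* for $t$.

*Close weights must share knots.* Restrict each knot $t_l$ interior to a block to the values $lh+q\eta h$, with $q$ an integer and $|q|\eta\le1/4$. Put all other knots at $lh$. Let $t$ and $\tilde t$ be two such sequences with $|w_t-w_{\tilde t}|<\delta$. Suppose that they differ at every interior knot of a block $D$ on a good side for $t$.

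If $\tau$ is such a knot of $t$, then $w_{\tilde t}$ is a single polynomial on $(\tau-\eta h,\tau+\eta h)$. For large $k$ we have $\eta h\ge4m^2\ell$. Apply (8) and Markov's inequality to $w_t-w_{\tilde t}$ on each half of this interval. The jump of $w_t^{(m-1)}$ at $\tau$ is then at most $C\delta(n\eta h)^{-1/2}(\eta h)^{1-m}$. Hence some polynomial $p$ of degree less than $m$ satisfies

$$\sup_D|w_t-p|\le C\zeta,\qquad\zeta=\delta\eta^{-m}(nh)^{-1/2}.$$

As $p$ changes sign at most $m-1$ times, it has constant sign on one of the $m$ disjoint supports in $D$, say $J_s$. Since $B_s'w_t=0$, we get $\sum_jN_s(x_j)|p(x_j)|\le Cnh\zeta$. By (8), $|p|\le C\zeta$ on the middle third of a knot interval in $J_s$. By equivalence of norms on polynomials, the same bound holds on $D$ with a larger $C$.

The left side of (11) is therefore at most $C\delta\eta^{-m}=C\delta^{1/2}$, which is a contradiction for large $k$. So $\tilde t$ agrees with $t$ at some interior knot of each of the $Q$ blocks on that side.

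*Counting.* Each variable knot has at least $1/(4\eta)$ positions. For a given $t$, the fraction of sequences $\tilde t$ with $|w_t-w_{\tilde t}|<\delta$ is thus at most $(8m^2\eta)^Q$. A maximal $\delta$-separated family has at least $(8m^2\eta)^{-Q}\ge\exp\{c\log^2(1/\delta)\}$ members.

**Proof of Theorem 3.3.** Take $\sigma=1$. On $\mathcal U_k$ we have $\kappa(t)\le C$ and $n/n_t(x)\le Ck$. The upper bound follows from Theorem 3.1 with $\alpha=1/\log k$.

For the lower bound, choose $M\ge k/(2\log^2k)$ points as in Lemma 5.5, at mutual distances at least $h\log^2k$. At each point take $\Gamma=\lceil\exp\{c_4(\log\log k)^2\}\rceil$ separated vectors, with $c_4>0$ small.

Truncate each vector to the B-splines with $|s-r|\le(\log^2k)/3$, and renormalize. By (10), this moves it by at most $Ce^{-c\log^2k}$. With probability tending to one, none of the $M\Gamma\le k^2$ variables $w'\epsilon$ changes by more than $1/k$. The new vectors at one point are $\delta/2$-separated. Those at different points have disjoint supports, and so give independent variables.

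Let $u^2=2\log k+c_4(\log\log k)^2$. Two vectors $w,\tilde w$ at the same point satisfy $|w+\tilde w|^2\le4-\delta^2/4$, so

$$P(w'\epsilon>u,\ \tilde w'\epsilon>u)\le\exp(-u^2/2-u^2\delta^2/32).$$

Since $u^2\delta^2\ge\sqrt{\log k}$, Bonferroni's inequality shows that, for large $k$, some variable at a given point exceeds $u$ with probability at least $\Gamma\{1-\Phi(u)\}/2$. As $M\Gamma\{1-\Phi(u)\}\to\infty$, independence gives the lower bound.

For nonrandom $t$, use one vector at each point and $u^2=2\log k-6\log\log k$. Then $M\{1-\Phi(u)\}\to\infty$, which gives the lower estimate. For the upper estimate, $\sup_xW(t,x)$ is a maximum of $k+1$ variables with the $\chi^2_m$ law, and a union bound applies.

**Proof of Theorem 3.4.** Put $L=\log(1/\ell)$ and $\sigma=1$. On $\mathcal T_n$ we have $\kappa(t)\le C$ and $n/n_t(x)\le C/\ell$. The upper bound follows from Theorem 3.2(a) with $\alpha=1/\log L$.

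For the lower bound, consider the scales $\tau=L^{-q}$, with $q$ an integer and $1\le q\le L/(2\log L)$. All of them are at least $\sqrt\ell$. Let $u_\tau$ be the unit vector with entries proportional to

$$(x+\tau-x_j)^{m-1}1\{x\le x_j<x+\tau\}.$$

By (8), its entries are at most $C(n\tau)^{-1/2}$. Vectors of different scales therefore have inner product $O(L^{-1/2})$.

Divide the scales, in increasing order, into $m$ consecutive groups of nearly equal size. Slepian's inequality, in comparison with equicorrelated normal variables, gives in each group

$$\max_\tau u_\tau'\epsilon\ge\{1-o_P(1)\}\sqrt{2\log L}. \tag{12}$$

Choose $\tau_1<\cdots<\tau_m$, one from each group. Let $t$ have simple knots at the points $x+\tau_l$ and, if $x>0$, an $m$-fold knot at $x$. For large $n$ we have $t\in\mathcal T_n$, and every $u_{\tau_l}$ is a spline with these knots. The active supports are $[x,x+\tau_l)$. The other supports are $[0,x)$, if $x>0$, and $[x+\tau_l,1]$.

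Thus $B_s'u_{\tau_l}=O(L^{-1/2})$ for inactive $s$. By (4) and $|B_s^*|\le\sqrt{\kappa(t)}$, the space $V(t,x)$ contains a unit vector within $O(L^{-1/2})$ of $m^{-1/2}\sum_lu_{\tau_l}$. There are at most $L^m$ choices of scales, so the inner products of these differences with $\epsilon$ are uniformly $o_P(1)$. Taking the maximizers in (12) gives $\sup_tW(t,x)\ge\{2m-o_P(1)\}\log L$.

For a single derivative, let $r$ be the first active index. Then $B_r$ is proportional to $u_{\tau_1}$, and $|N_r^{(i)}(x)|\ge\tau_1^{-i}$. For the other active $s$, we have $n_s\ge cLn_r$, and $|N_s^{(i)}(x)|\le C\tau_1^{-i}$ by Markov's inequality.

By (2), $v_i$ is proportional to $B_r^*+O(L^{-1/2})$. By (4), $B_r=G_{rr}B_r^*+O(L^{-1/2})$, where $c\le G_{rr}\le1$. Hence $v_i/|v_i|=\pm u_{\tau_1}+O(L^{-1/2})$, and the last assertion follows from (12) in the same way.

**Proof of Theorem 3.5.** Rescale so that $x_j=j$ on $[1/2,n+1/2]$. Put $\tau_j=j+\theta_j$ for $2\le j\le n$, where $\theta_2=1/2$ and, for $j=3,6,\ldots,n-2$,

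$$(\theta_j,\theta_{j+1},\theta_{j+2})=(\tfrac12,\tfrac12,\tfrac12)\quad\text{or}\quad(\tfrac14,\tfrac34,\tfrac12).$$

The knots are $\tau_2,\ldots,\tau_{n-1}$, and $\tau_n$ is the right endpoint. There is a unique interpolating linear spline. Its first piece is the line through the first two observations, and its values $f_j$ at $\tau_j$ satisfy

$$(1-\theta_{j-1})f_j=(1+\theta_j-\theta_{j-1})y_j-\theta_jf_{j-1},\qquad j\ge3 .$$

Across one triple, the two choices give respectively

$$f_{j+2}=-f_{j-1}+2y_j-2y_{j+1}+2y_{j+2},\qquad f_{j+2}=-f_{j-1}+3y_j-4y_{j+1}+3y_{j+2}.$$

The B-spline coefficients are the values at the knots and endpoints, so each is a combination of the $y_j$ with bounded weights. The inverse of $(N_r(x_j))$ thus has norm at most $Cn$. Since $n_r\le3$, we get $\kappa(t)\le Cn^2$.

The error in $f_n$ has standard deviation at most $4\sigma\sqrt n$ for every choice of knots. It is the sum of a term in $\epsilon_1,\epsilon_2$ and of one signed term for each triple, and that term depends only on the choice made in its own triple. Choose the larger term in every triple. The resulting terms are i.i.d. with positive mean, so their sum exceeds $c\sigma n$ with probability tending to one.

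**Proof of Theorem 4.1.** We may assume that $n$ is large. Consider only sequences $t$ as in the theorem, and let $w=\sum a_sB_s$ be a unit vector in $V(t,x)$. For a knot interval $I$ put $\omega_I=\max_{x_j\in I}|w_j|$, with $\omega_I=0$ if $I$ contains no design point. Then $\omega_I$ is at most the largest $|a_s|/\sqrt{n_s}$ among the indices active on $I$. Since $|a|^2\le K$,

$$\sum_I\omega_I^2\le mK/\log^4n. \tag{13}$$

*Known variances.* Let $s(w)^2=\mathrm{Var}(w'\epsilon)$. Then $c\le s(w)\le C$ and $|s(w)-s(w_0)|\le C|w-w_0|$. Bernstein's inequality and (13) give

$$P\{|w'\epsilon|>s(w)\sqrt{2u}+Cu/\log^2n\}\le2e^{-u}. \tag{14}$$

For each $d\le\nu^*$ and each list of boxes in the proof of Theorem 3.1, take $z=d\log2+(m+2)\log\log n$. Repeat the proof of Lemma 5.3, with nets chosen among the present vectors. Inequality (6) still holds, because the errors are sub-Gaussian. On the coarsest net use (14), with $u=z+C\Lambda\le C\log n$. This gives $\{w'\epsilon/s(w)\}^2\le2z+C\Lambda$, and so

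$$\{w'\epsilon/s(w)\}^2\le2\log\{n/n_t(x)\}+C(\log\log n)^2. \tag{15}$$

The total failure probability is at most $\sum_{d\le\nu^*}2^{d+1}(2d+2)^me^{-z}\le C/\log n$.

*Estimated variances.* For an interval of indices, consider the vectors supported on it with entries $p_1(x_j)+p_2(x_j)g(x_j)$, where $p_1,p_2$ are polynomials of degree less than $3m$. They form a space of dimension at most $6m$, and there are at most $n^2$ such spaces. Apply the sub-Gaussian and Bernstein bounds on a $1/2$-net of each unit sphere. With probability at least $1-1/n$, every vector $f$ in any of these spaces satisfies

$$|f'\epsilon|\le C|f|\sqrt{\log n},\qquad\Big|\sum_jf_j(\epsilon_j^2-E\epsilon_j^2)\Big|\le C|f|\log n .$$

Put $e_j=g(x_j)-\hat g_t(x_j)$. On a knot interval $I$, both $(w_j^2e_j)$ and $(w_j^2)$ are vectors of this kind. Write $|\cdot|_I$ for the norm over $x_j\in I$, and $we$ for the entrywise product. Then

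$$\begin{aligned}\sum_{x_j\in I}w_j^2\{(\epsilon_j+e_j)^2-E\epsilon_j^2\}&\ge|we|_I^2-C\omega_I|we|_I\sqrt{\log n}-C\omega_I|w|_I\log n\\&\ge-C(\omega_I^2+\omega_I|w|_I)\log n .\end{aligned}$$

Sum over $I$, using (13) and the Cauchy–Schwarz inequality. For $w=v_i/|v_i|$ we obtain

$$\hat s_i(t,x)^2\ge|v_i|^2s(w)^2(1-C/\log n). \tag{16}$$

The right side of (15) is $O(\log n)$, so the last factor in (16) increases it by at most a constant. This proves the theorem.

**Proof of Theorem 4.2.** Let $t$ satisfy the stated restrictions, and write $\bar h=\bar h(t)$. Then $\bar h\ge\ell$, and $\kappa(t)\le C$ by Lemma 5.4.

Select a subsequence of distinct knots whose gaps, including those at the endpoints, lie in $[\bar h,3\bar h]$. On such a partition there is a spline $f$ of order $m$ with $\sup|g^{(l)}-f^{(l)}|\le C\bar h^{\beta-l}$ for all $l<\beta$ (Schumaker (1981), Chapter 6). It is also a spline with knots $t$, so least squares reproduces it. Hence

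$$g_t^{(i)}(x)-g^{(i)}(x)=\sum_jv_{ij}(g-f)(x_j)-(g-f)^{(i)}(x).$$

By (10) and $n_s\le Cn\bar h$, we have $\sum_j|v_{ij}|\le C|v_i|\sqrt{n\bar h}$.

We also need a lower bound on $|v_i|$. In the B-spline basis of the subsequence, the polynomial $(\cdot-x)^i$ has active coefficients $O(\bar h^i)$. So one of these B-splines, $N$, has $|N^{(i)}(x)|\ge c\bar h^{-i}$. Since $N^{(i)}(x)=\sum_jv_{ij}N(x_j)$, the Cauchy–Schwarz inequality gives $\bar h^{-i}\le C|v_i|\sqrt{n\bar h}$. Together these bounds yield

$$|g_t^{(i)}(x)-g^{(i)}(x)|\le C|v_i|\sqrt n\,\bar h^{\beta+1/2}\le C|v_i|/\sqrt{\log n}.$$

By (16), with probability tending to one, this is at most $C\hat s_i(t,x)/\sqrt{\log n}$ for all such $t$, $x$ and $i$. For large $n$, the critical value in Theorem 4.2 exceeds that in Theorem 4.1 by at least $c(\log\log n)^3/\sqrt{\log n}$. The difference absorbs the bias, and the theorem follows.
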